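# Exact Gaussian Process Sampling at the Cost of a Nyström Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling a Gaussian process (GP) at $n$ points is a basic step in Bayesian regression and optimization. For a general kernel, exact samplers read all $n^2$ entries of the kernel matrix. Low-rank methods read fewer entries, but they sample from a different distribution. We give a sampler whose output has exactly the GP law and which, in expectation, uses $\widetilde O(nd)$ kernel evaluations and $\widetilde O(nd^2)$ arithmetic operations. Here $d$ is the effective dimension of the kernel matrix at the level of the observation noise. The sampler works for every positive semidefinite kernel. It also samples the posterior predictive distribution, with $d$ replaced by $\kappa d$, where $\kappa$ measures the size of the labels and is of constant order for typical labels from the model. We prove that the number of kernel evaluations is optimal in $n$, $d$ and $\kappa$ up to logarithmic factors, even among samplers allowed a small constant error in total variation. To our knowledge, this is the first exact GP sampler for general kernels that does not need to read most of the kernel matrix.

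## 1 Introduction

Gaussian processes are a standard model for regression with uncertainty. Thompson sampling, simulation studies and Monte Carlo estimates of posterior quantities all require joint draws from the process at many points (Wilson et al., 2020). A Cholesky factorization gives an exact draw with $\Theta(n^2)$ kernel evaluations and $O(n^3)$ operations. Krylov methods reduce the arithmetic but still read the whole matrix (Pleiss et al., 2020). Faster methods are known under geometric assumptions, such as stationary kernels on grids (Wood and Chan, 1994) or Green's functions in low dimension (Schäfer et al., 2021).

For point prediction, the cost of a general kernel is well understood. It is governed by the *effective dimension* $d$, which is often far smaller than $n$. Musco and Musco (2017) compute a Nyström approximation that suffices for kernel ridge regression from $\widetilde O(nd)$ kernel evaluations. Fernández et al. (2019) show that $\Omega(nd)$ evaluations are necessary for that problem.

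Sampling is more demanding, because many small eigenvalues that do not affect prediction can together change the law of a draw. Burt et al. (2020) bound the number of inducing points needed for an accurate posterior. Stephenson et al. (2022) seek large-scale samplers with guarantees in total variation (TV), and all of their running time bounds are at least quadratic in $n$. As we explain in Section 4, a low-rank surrogate with TV error $\delta$ can require rank $\Omega(\min\{n,d^2/\delta^2\})$. It therefore saves nothing in the worst case once $d\ge\sqrt n$. This leaves the following question open:

<p align="center"><em>Can a general Gaussian process be sampled faithfully at the cost of kernel ridge regression?</em></p>

### 1.1 Our Contributions

We answer the question affirmatively, with no sampling error.

In Section 3 we treat the part of the kernel matrix that a Nyström approximation discards. Multiplying this residual $R$ by a vector $v$ requires all of its entries. We show that an exact draw from $\mathcal N(Rv,I)$ requires only a few of them, and we assemble such draws into an exact sampler for $\mathcal N(0,I+R)$ under linear constraints.

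In Section 4 we combine this sampler with a Nyström approximation whose accuracy is certified. This gives exact prior and posterior draws (Theorem 2). A matching lower bound (Theorem 3) determines the kernel query complexity of sampling noisy GP values up to logarithmic factors.

## 2 Problem Setup and Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the Loewner order, and PSD means positive semidefinite. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The notation $\widetilde O$ hides powers of $\log(n\kappa)$, with $\kappa$ defined below.

**Problem Setup.** An algorithm may query entries of an unknown PSD matrix $K\in\mathbb R^{n\times n}$, which covers both training and test points. It is given:

- a noise variance $\lambda>0$;
- a training set $\mathcal T\subseteq[n]$ with labels $y\in\mathbb R^{\mathcal T}$;
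- a set $\mathcal Z\subseteq[n]\setminus\mathcal T$ of points at which noise-free values are wanted.

Let $E$ be the diagonal indicator matrix of $[n]\setminus\mathcal Z$. The *target* is the law of

$$Y\sim\mathcal N(0,K+\lambda E)\quad\text{conditioned on}\quad Y_{\mathcal T}=y.\tag{1}$$

For $\mathcal T=\emptyset$ this is the prior. Otherwise it is the joint posterior of the latent function on $\mathcal Z$ and of new observations at the remaining test points. Our bounds involve

$$d=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big),\qquad \chi=y^\top(K_{\mathcal T\mathcal T}+\lambda I)^{-1}y,\qquad \kappa=\sqrt{1+\chi/n}.$$

The algorithm does not need to know these quantities. For the prior, $\kappa=1$. If $y$ is drawn from the model, then $\mathbb E\kappa^2\le2$. For arbitrary labels, $\kappa^2\le1+\|y\|_\infty^2/\lambda$. By rescaling, we take $\lambda=1$ throughout.

We use the real-arithmetic model customary in exact simulation (Devroye, 1986). Arithmetic, comparisons, rounding, square roots, $\exp$, $\log$, and draws of uniform, Gaussian and binomial variables each cost one operation.

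### 2.1 Nyström Approximation

For $S\subseteq[n]$, the *Nyström residual* is $R=K-K_{:,S}K_{SS}^{+}K_{S,:}$. It satisfies $0\preceq R\preceq K$, its rows in $S$ vanish, and it decreases in the Loewner order as $S$ grows. Partial Cholesky factorization gives a matrix $B$ with at most $|S|$ columns and $R=K-BB^\top$, using $O(n|S|)$ queries and $O(n|S|^2)$ operations.

**Proposition 1** (Musco and Musco, 2017). *Let $\mu>0$, $\delta\in(0,1/32)$ and $\bar d=1+\operatorname{tr}(K(K+\mu I)^{-1})$. There is an algorithm that, with probability at least $1-3\delta$, returns a set $S$ of size at most $s=O(\bar d\log(\bar d/\delta))$ whose residual satisfies $R\preceq\mu I$, using $O(ns)$ queries and $O(ns^2)$ operations.*

We also use the matrix Chernoff bound.

**Proposition 2** (Tropp, 2012). *Let $X_j$ be independent $n\times n$ matrices with $0\preceq X_j\preceq\rho I$ and $\|\sum_j\mathbb EX_j\|\le\mu$. Then $\Pr(\|\sum_jX_j\|\ge x)\le n\exp\big(((e-1)\mu-x)/\rho\big)$.*

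### 2.2 Bernoulli Factories

A Bernoulli factory uses flips of a coin of unknown bias $q$ to simulate a coin whose bias is exactly a given function of $q$.

**Proposition 3** (Huber, 2016). *Let $C>1$ be known, and suppose that $Cq\le1/2$. A coin of bias $Cq$ can be simulated exactly with $O(C)$ flips and operations in expectation.*

## 3 The Residual Sampler

Our basic step evaluates a long sum, up to exactly Gaussian noise, while reading few of its terms.

**Lemma 1.** *Let $c_1,\dots,c_n$ be unknown reals that can be queried. Let $p_1,\dots,p_n\ge0$ be known numbers with known sum $P$, such that*

$$|c_j|\le p_j\ \text{ for all }j,\qquad \sum_{j:\,p_j>0}c_j^2/p_j\le1.\tag{2}$$

*Suppose that an index can be drawn with probability proportional to $p_j$ in $O(\log n)$ operations. Then one can draw exactly from $\mathcal N(\sum_jc_j,1)$ with $O((P+n^{-5})\log^3n)$ queries and $O((P+1)\log^4n)$ operations in expectation.*

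**Proof Sketch.** Grouping the terms by magnitude reduces the task to sampling $\mathcal N(aq,1)$ from a coin of unknown bias $q$. Consider a Gaussian bump of slightly reduced variance, centered at an empirical estimate of $aq$. We choose the variances so that the expected bump increases pointwise whenever the number of flips doubles. The increments have known masses and can be sampled, so they express the target as a mixture. Level $k$ costs $O(2^k(1+a^2))$ flips and has mass $O(2^{-k})$. Appendix A gives the details.

Positive semidefiniteness supplies the numbers $p_j$ for every row of a matrix at once.

**Lemma 2.** *Let $\kappa\ge1$, and let $0\preceq R\preceq I/\kappa$ be an $n\times n$ matrix with known diagonal. There is a procedure $\mathrm{Mult}(v)$ that draws exactly from $\mathcal N(Rv,I)$. With $w=(\kappa n+\|v\|^2/\kappa)\operatorname{tr}R$, it uses $\widetilde O(1+w)$ entries of $R$ and $\widetilde O(n+w)$ operations in expectation.*

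*Proof.* For each $i$, independently apply Lemma 1 with

$$c_j=R_{ij}v_j,\qquad p_j=R_{ii}v_j^2/\kappa+\kappa R_{jj}.$$

We have $|c_j|\le\sqrt{R_{ii}R_{jj}}\,|v_j|\le p_j$. If $R_{ii}=0$, all $c_j$ vanish. Otherwise $\sum_jc_j^2/p_j\le\kappa(R^2)_{ii}/R_{ii}\le1$, because $R^2\preceq R/\kappa$.

The index distribution is a mixture of the distributions proportional to $v_j^2$ and to $R_{jj}$, so two tables of prefix sums serve all rows. The values of $P$ for the $n$ rows add up to $w$. ∎

We now turn noisy products into samples. Let $Q$ be the orthogonal projection onto a known subspace $\mathcal V$, and let $x_0\perp\mathcal V$. Put $\Omega=(I+R)^{-1}$, and let $A$ be $Q\Omega Q$ viewed as an operator on $\mathcal V$. Completing the square shows that $\mathcal N(0,I+R)$ conditioned on $x_0+\mathcal V$ is the law of $x_0+z$, where

$$z\sim\mathcal N(z_*,A^{-1})\ \text{ on }\mathcal V,\qquad z_*=-A^{-1}Q\Omega x_0.\tag{3}$$

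> **Algorithm 1: ResidualSample**
>
> **Input:** entry access to $R$, its diagonal, $\kappa$, $Q$, $x_0$. Below, $\zeta,\zeta_0,\zeta_1,\dots$ are independent $\mathcal N(0,I)$ vectors.
>
> 1. Set $\varepsilon=n^{-11}$, $\beta=\|x_0\|+\sqrt n$, $L=\lceil\log_2(11\beta/\varepsilon)\rceil$ and $\sigma^2=1/8-3\varepsilon$.
> 2. Define $\mathrm{Solve}(b)$: starting from $a_0=0$, iterate $a_{k+1}=b-\mathrm{Mult}(\sqrt2\,a_k)/\sqrt2$, and return $(a_L+a_{L+1})/2$.
> 3. Starting from $z_0=0$, iterate $z_{k+1}=z_k-Q\,\mathrm{Solve}(x_0+z_k)+\sqrt2\,Q\zeta_k$.
> 4. Set $\hat z=(z_L+2z_{L+1}+z_{L+2})/4+Q\,\mathrm{Solve}(0)/\sqrt8$.
> 5. Draw $\zeta$, and let $e=e(\zeta)$ be the correction defined in (7). Draw $W\sim\mathcal N(e/\sigma,I)$ by Lemma 1, computing $e$ only if one of its coordinates is queried.
>
> **Output:** $x_0+\hat z+\sigma QW$.

**Theorem 1.** *Let $\kappa\ge1$, $0\preceq R\preceq I/(2\kappa)$ and $\|x_0\|^2\le2n\kappa^2$. Then:*

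1. *The output of Algorithm 1 has exactly the law of $\mathcal N(0,I+R)$ conditioned on $x_0+\mathcal V$.*
2. *In expectation, it uses $\widetilde O(n+n\kappa\operatorname{tr}R)$ entries of $R$ and operations, plus $\widetilde O(1)$ applications of $Q$.*

**Proof Sketch.** Both loops are Gaussian autoregressions. At stationarity, $\mathrm{Solve}(b)$ has law $\mathcal N(\Omega b,\Omega/4)$, and the weights in Line 4 give $\hat z$ the law $\mathcal N(z_*,A^{-1}-I/8)$. After $L$ steps, the mean and covariance are within $O(\varepsilon)$ of these values. Line 5 adds the missing variance and removes the remaining error. That error is so small that Lemma 1 almost never asks for it. Appendix B gives the details.

**Comparison to Existing Literature.** The doubling scheme in Lemma 1 follows the Bernoulli factories of Nacu and Peres (2005) and Łatuszyński et al. (2011), with Gaussian densities in place of probabilities. Das et al. (2023) reduce injected noise to offset subsampling variance. Chen et al. (2026a, 2026b) use unbiased estimates in Poisson-based corrections to obtain high-accuracy samplers.

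Averaging consecutive iterates to remove the bias of a Gaussian chain is the idea behind the integrator of Leimkuhler and Matthews (2013). Making a sampler perfect through a rarely executed correction is also an established device; see Göbel et al. (2024). What is new here is the exact, nearly linear cost in Lemma 1 and its use on a PSD residual.

## 4 Application: Exact GP Sampling

Theorem 1 needs its bound on $R$ to hold with certainty, whereas Proposition 1 may fail without notice. We therefore verify the bound, again without reading most of $R$.

**Lemma 3.** *Let $\kappa\ge1$ be given, and put $m=1+\kappa d+|\mathcal Z|$. There is an algorithm that returns $B\in\mathbb R^{n\times s}$, with $s\le n$, such that $R=K-BB^\top$ always satisfies*

$$0\preceq R\preceq I/(2\kappa),\qquad \operatorname{tr}R\le2d,\qquad R_{\mathcal Z,:}=0.$$

*In expectation it uses $\widetilde O(nm)$ queries and $\widetilde O(nm^2)$ operations, and $\mathbb Es^2=\widetilde O(m^2)$.*

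> **Algorithm 2: ExactGP**
>
> **Input:** entry access to $K$; $\mathcal T$, $y$, $\mathcal Z$.
>
> 1. Obtain $B$ from Lemma 3 with parameter $1$. Set $M=[\,B\ \ E\,]_{\mathcal T,:}$ and $x_0=M^\top(MM^\top)^{-1}y$.
> 2. Set $\hat\kappa=\sqrt{1+\|x_0\|^2/n}$. Recompute $B$, $M$ and $x_0$ with parameter $\hat\kappa$.
> 3. Obtain $x$ from Algorithm 1, applied to $0_{s\times s}\oplus(K-BB^\top)$, $\hat\kappa$, the projection onto $\ker M$, and $x_0$.
>
> **Output:** $[\,B\ \ E\,]\,x$.

**Theorem 2.** *For every PSD matrix $K$ and all $\mathcal T,y,\mathcal Z$, with $m=1+\kappa d+|\mathcal Z|$:*

1. *The output of Algorithm 2 has exactly the target law (1).*
2. *The expected number of kernel queries is $\widetilde O(n\min\{n,m\})$.*
3. *The expected number of operations is $\widetilde O(nm^2)$.*

**Proof Sketch.** Write the process as $Bu+Ew$, where $u$ is standard Gaussian and $w\sim\mathcal N(0,I+R)$. The labels confine $(u,w)$ to a known affine subspace at squared distance at most $3\chi/2$ from the origin, so Theorem 1 applies. For Lemma 3, we bound $\|R\|$ by a sum of norms of small random blocks, each of which can be checked exactly. Appendix C gives the details.

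For example, suppose that the $j$-th eigenvalue of $K$ is $O(nj^{-\alpha})$ for some $\alpha>1$, and that $\kappa$ and $|\mathcal Z|$ are bounded. Then $d=O(n^{1/\alpha})$, and an exact draw costs $\widetilde O(n^{1+1/\alpha})$ queries.

**State-of-the-Art Complexity.** For prior draws with $\mathcal Z=\emptyset$ and $d\ge1$, the guarantees for general kernels compare as follows, up to logarithmic factors.

| Method | Kernel queries | Operations | TV error |
|---|---|---|---|
| Cholesky | $n^2$ | $n^3$ | $0$ |
| Krylov methods | $n^2$ | at least $n^2$ | $\delta$ |
| Nyström surrogate | $nd^2/\delta^2$ | $nd^4/\delta^4$ | $\delta$ |
| Theorem 2 | $nd$ | $nd^2$ | $0$ |

The third row uses a theorem of Devroye et al. (2018): the TV distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is of order $\min\{1,\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\}$. Since $\|R\|_F^2\le\|R\|\operatorname{tr}R$, Proposition 1 with $\mu=\Theta(\delta^2/d)$ suffices.

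Other low-rank surrogates do no better in the worst case. For $d_0\le2r\le n$, let $K$ be $d_0/(2r)$ times a projection of rank $2r$, so that $d\le d_0$ and $\|K\|\le1$. Every PSD matrix $K'$ of rank $r$ has $\|K-K'\|_F\ge d_0/(2\sqrt r)$. Hence $\mathcal N(0,K'+I)$ has TV error $\Omega(\min\{1,d_0/\sqrt r\})$.

### 4.1 A Matching Lower Bound

**Theorem 3.** *Let $n\ge4$, let $2\le d_0\le n$ be an integer, and let $\kappa_0\ge1$. Suppose that an algorithm has TV error at most $1/100$ on all instances with $\mathcal Z=\emptyset$, $d\le d_0$ and $\kappa\le\kappa_0$. Then on one such instance it makes $\Omega(n\min\{n,\kappa_0d_0\})$ queries in expectation.*

**Proof Sketch.** Each test point belongs to one of $k=\Theta(\min\{n,\kappa_0d_0\})$ hidden clusters. A correct sample is correlated with the cluster of every test point, and producing that correlation takes $\Omega(k)$ queries per point. Hidden clusters also underlie the regression lower bound of Fernández et al. (2019). Appendix D gives the details.

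**Remark.** Some dependence on $|\mathcal Z|$ is necessary. Let $K'$ be a hard prior instance with $d_0=n$. Take $\mathcal Z=[n]$ and $K=t(K'+I)$ with $t$ small. Then $d$ is arbitrarily small, yet sampling requires $\Omega(n^2)$ queries.

## 5 Discussion and Future Work

Up to logarithmic factors, an exact GP draw with typical labels needs no more kernel evaluations than approximate kernel ridge regression. Allowing a small constant TV error does not reduce this cost in the worst case.

Our guarantees concern expected cost in real arithmetic. We have not optimized the logarithmic factors or tested the method numerically. The lower bound concerns queries only, and it remains open whether each further draw can be produced in $\widetilde O(nm)$ operations once $B$ is known.

## Appendix A: Proof of Lemma 1

For $u>0$, let $g_u(w)=(2\pi)^{-1/2}e^{-w^2/(2u)}$. Its integral is $\sqrt u$.

### A.1 Auxiliary Claims

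**Claim 1.** *Let $u,s>0$ and $G=h(X-Nq)$, where $X\sim\mathrm{Bin}(N,q)$ and $Nh^2\le4s$. Then*

$$\rho(w)=g_{u+s}(w)-\mathbb E\,g_u(w-G)$$

*is nonnegative and has integral $\Delta=\sqrt{u+s}-\sqrt u$. Given $u,s,h,N,q$, one can sample the density $\rho/\Delta$ with $O(\sqrt{u+s}/\Delta)$ operations in expectation.*

*Proof.* The value of the integral is immediate. Put $\theta=w/(u+s)$. Since $w-G=u\theta-(G-s\theta)$,

$$\frac{w^2}{2(u+s)}-\frac{(w-G)^2}{2u}=\theta G-\frac{s\theta^2}{2}-\frac{(G-s\theta)^2}{2u}.$$

Let $\psi(\theta)=\mathbb Ee^{\theta G}=e^{-\theta hNq}(1-q+qe^{\theta h})^N$. Tilting the law of $G$ by $e^{\theta G}$ gives the law of $G_\theta=h(X_\theta-Nq)$, where $X_\theta\sim\mathrm{Bin}\big(N,\,qe^{\theta h}/(1-q+qe^{\theta h})\big)$. Therefore

$$\frac{\mathbb E\,g_u(w-G)}{g_{u+s}(w)}=\mathbb E\Big[\psi(\theta)\,e^{-s\theta^2/2}\,e^{-(G_\theta-s\theta)^2/(2u)}\Big].\tag{4}$$

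Hoeffding's lemma gives $\psi(\theta)\le e^{Nh^2\theta^2/8}\le e^{s\theta^2/2}$. The bracket in (4) thus lies in $[0,1]$, which proves $\rho\ge0$.

To sample, draw $w\sim\mathcal N(0,u+s)$ and then $G_\theta$. Reject with probability equal to the bracket, and repeat until acceptance. Given $w$, the acceptance probability is $\rho(w)/g_{u+s}(w)$. So the accepted value has density $\rho/\Delta$, and each trial succeeds with probability $\Delta/\sqrt{u+s}$. ∎

**Claim 2.** *Let $a>0$, and let $J\ge1$ be an integer. Suppose that we can flip a coin of unknown bias $q$ and can also request the value of $q$. Then we can draw exactly from $\mathcal N(aq,1)$ with $O(J(1+a^2))$ flips and operations in expectation, requesting $q$ with probability at most $2^{-J}$.*

*Proof.* For $0\le k\le J$, let $M_k=2^k\lceil a^2\rceil$ and $u_k=1-2^{-k-1}$, and let $\mu_k$ be $a$ times the average of $M_k$ flips. Set $u_{J+1}=1$ and $\mu_{J+1}=aq$. Define

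$$F_k(w)=\mathbb E\,g_{u_k}(w-\mu_k).$$

The desired density is $F_{J+1}$. For each $k\ge1$ we construct a variable $G$ as in Claim 1, with $s=u_k-u_{k-1}$, such that $\mu_k+G$ has the law of $\mu_{k-1}$.

- For $k\le J$, arrange the $M_k$ flips in $M_{k-1}$ pairs, and let $N$ count the pairs with unequal outcomes. Keeping a uniformly random flip from each pair gives $M_{k-1}$ independent flips. Their scaled average is $\mu_k+G$, where, given the flips, $G=h(X-N/2)$ with $X\sim\mathrm{Bin}(N,1/2)$ and $h=a/M_{k-1}$. Moreover, $Nh^2/4\le a^2/(4M_{k-1})\le2^{-k-1}=s$.
- For $k=J+1$, take $G=h(X-M_Jq)$ with $X\sim\mathrm{Bin}(M_J,q)$ and $h=a/M_J$. Here $M_Jh^2/4\le2^{-J-2}\le s$.

Let $\rho_k$ be the function of Claim 1 with $u=u_{k-1}$, defined conditionally on the flips. Then

$$F_k(w)-F_{k-1}(w)=\mathbb E\,\rho_k(w-\mu_k).\tag{5}$$

The mass of $\rho_k$ is $\Delta_k=\sqrt{u_k}-\sqrt{u_{k-1}}\le u_k-u_{k-1}$, which does not depend on the flips. With $\Delta_0=\sqrt{u_0}$, the numbers $\Delta_0,\dots,\Delta_{J+1}$ sum to $1$.

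The algorithm first picks a level $k$ with probability $\Delta_k$ and then generates $\mu_k$. If $k=0$, it adds $\mathcal N(0,u_0)$ noise. Otherwise it adds a draw from $\rho_k/\Delta_k$. By (5), the output density is $F_0+\sum_{k\ge1}(F_k-F_{k-1})=F_{J+1}$.

The expected number of flips is $\sum_{k\le J}\Delta_kM_k\le(1+J/2)M_0$. The expected cost of rejection sampling is $\sum_k\Delta_k\cdot O(1/\Delta_k)=O(J)$. The value of $q$ is needed only at level $J+1$, which has probability at most $2^{-J-1}$. ∎

### A.2 Reduction to Coins

If $P>n$, read all terms and add Gaussian noise. Otherwise let $\bar P=\max\{1,P\}\le n$. Let $U$ equal $\bar Pc_j/p_j$ with probability $p_j/\bar P$, and $0$ with the remaining probability. By (2),

$$\mathbb EU=\sum_jc_j,\qquad |U|\le\bar P,\qquad \mathbb EU^2\le\bar P.$$

A draw of $U$ makes a query with probability $P/\bar P$.

Let $\ell=\lceil\log_2\sqrt{\bar P}\rceil$, $t_{-1}=0$, and $t_b=2^b\sqrt{\bar P}$ for $0\le b\le\ell$. For each sign $\tau\in\{\pm1\}$, put

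$$U_{b,\tau}=|U|\,\mathbf 1\{t_{b-1}<\tau U\le t_b\}.$$

Since $t_\ell\ge\bar P$, we have $U=\sum_{b,\tau}\tau U_{b,\tau}$. This sum has $H=2(\ell+1)=O(\log n)$ terms.

Fix $(b,\tau)$. Draw $U$ and report heads with probability $U_{b,\tau}/t_b$. This is a coin of bias $q_0=\mathbb EU_{b,\tau}/t_b$. For $b\ge1$, Markov's inequality gives $q_0\le\Pr(|U|>t_{b-1})\le4^{1-b}$.

Let $C_b=\max\{1,4^{b-2}\}$. Whenever $C_b>1$ we have $C_bq_0\le1/4$. So, by Proposition 3, a coin of bias $q=C_bq_0$ costs $O(C_b)$ draws of $U$ in expectation.

Apply Claim 2 to this coin with $a=\sqrt H\,t_b/C_b$ and $J=6\lceil\log_2n\rceil$. If $q$ is requested, compute it by reading all $n$ terms. The result is $W_{b,\tau}\sim\mathcal N(\sqrt H\,\mathbb EU_{b,\tau},1)$. Using independent randomness for the different pairs $(b,\tau)$, we obtain

$$H^{-1/2}\sum_{b,\tau}\tau W_{b,\tau}\sim\mathcal N(\mathbb EU,1).$$

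Since $C_b\le4\bar P$ and $t_b^2/C_b\le16\bar P$, each pair uses $O(J(1+a^2)C_b)=O(JH\bar P)$ draws of $U$ in expectation. The total is $O(\bar P\log^3n)$ draws, each costing $O(\log n)$ operations. By Wald's identity, these draws make $O(P\log^3n)$ queries in expectation. Requests for $q$ add at most $Hn2^{-J}\le Hn^{-5}$ expected queries. ∎

## Appendix B: Proof of Theorem 1

We have $\frac23I\preceq\Omega\preceq I$. Hence $D=I-A$ satisfies $0\preceq D\preceq I/3$ on $\mathcal V$.

By Lemma 2, each call $\mathrm{Mult}(v)$ returns $Rv+\xi$, where $\xi\sim\mathcal N(0,I)$ conditionally on the past. The vectors $\xi$ from different calls are therefore independent standard Gaussians. Since $\hat z$ is an affine function of these vectors and the $\zeta_k$, it is Gaussian.

### B.1 The Stationary Chains

Consider a recursion $x_{k+1}=Fx_k+b+\nu_k$. Here $F$ is symmetric with $\|F\|<1$, and the $\nu_k\sim\mathcal N(0,C)$ are independent, with $C$ commuting with $F$. Its stationary solution has mean $(I-F)^{-1}b$, covariance $V=(I-F^2)^{-1}C$, and lag-$j$ covariance $F^jV$.

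For the inner loop, $F=-R$ and $C=I/2$. The average of two consecutive stationary iterates has mean $\Omega b$ and covariance

$$\tfrac12(I-R)\cdot\tfrac12(I-R^2)^{-1}=\Omega/4.$$

If $\mathrm{Solve}(b)$ had exactly this law, the outer loop would have $F=D$, drift $-Q\Omega x_0$, and $C=A/4+2I$. Its stationary mean is $z_*$. The average of three consecutive iterates with weights $(1,2,1)/4$ has covariance

$$\tfrac1{16}(6I+8D+2D^2)(I-D^2)^{-1}C=\tfrac18(4I-A)A^{-1}(A/4+2I)=A^{-1}-\tfrac18I-\tfrac1{32}A.$$

The last term in Line 4 independently adds $A/32$. So the stationary version $\hat z^\circ$ of $\hat z$ has law $\mathcal N(z_*,A^{-1}-I/8)$.

### B.2 The Truncation Error

Couple each inner loop with a stationary copy $a_k^\circ$ driven by the same noise. Then $a_k-a_k^\circ=-(-R)^ka_0^\circ$. Also $\|a_0^\circ\|_{L^2}\le\|b\|_{L^2}+\sqrt n$, because $\frac12(I-R^2)^{-1}\preceq I$. Hence

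$$\mathrm{Solve}(b)=\Omega b+\eta+r,\qquad \|r\|_{L^2}\le2^{-L}(\|b\|_{L^2}+\sqrt n),$$

where $\eta\sim\mathcal N(0,\Omega/4)$ is independent of everything preceding the call.

The outer loop therefore satisfies

$$z_{k+1}=Dz_k-Q\Omega x_0+\nu_k-Qr_k,$$

with independent $\nu_k\sim\mathcal N(0,A/4+2I)$ and $\|\nu_k\|_{L^2}\le\frac32\sqrt n$. Since $2^{-L}\le1/6$,

$$\|z_{k+1}\|_{L^2}\le\tfrac13\|z_k\|_{L^2}+\tfrac32\beta+\tfrac16(\beta+\|z_k\|_{L^2}).$$

By induction, $\|z_k\|_{L^2}\le4\beta$. Consequently $\|r_k\|_{L^2}\le5\beta2^{-L}$.

Let $z_k^\circ$ be the stationary chain driven by the same $\nu_k$, without the terms $r_k$. Stationarity gives $\|z_0^\circ\|_{L^2}\le\frac13\|z_0^\circ\|_{L^2}+\frac32\beta$, so $\|z_0^\circ\|_{L^2}\le\frac94\beta$. For $k\ge L$,

$$\|z_k-z_k^\circ\|_{L^2}\le3^{-k}\cdot\tfrac94\beta+\tfrac32\cdot5\beta2^{-L}\le10\beta2^{-L}.$$

The call $\mathrm{Solve}(0)$ contributes at most $\beta2^{-L}$ more. Thus $\|\hat z-\hat z^\circ\|_{L^2}\le\varepsilon$.

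Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $\hat z$. In each unit direction, the standard deviations of $\hat z$ and $\hat z^\circ$ differ by at most $\varepsilon$, and the latter is at most $\sqrt{3/2}$. Therefore

$$\|\hat\mu-z_*\|\le\varepsilon,\qquad \|\hat\Sigma-(A^{-1}-I/8)\|\le3\varepsilon.\tag{6}$$

### B.3 Exactness

Let $\Gamma=A^{-1}-\hat\Sigma-\sigma^2I$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$. By (6), $0\preceq\Gamma\preceq6\varepsilon I$. Let $\Gamma=GG^\top$ be the Cholesky factorization that skips zero pivots, and define

$$e=z_*-\hat\mu+G\zeta\in\mathcal V.\tag{7}$$

This is a deterministic function of the input and $\zeta$, whether or not the algorithm computes it.

Since $\sigma\ge1/4$, every coordinate of $e/\sigma$ is bounded in absolute value by the known number $\gamma=4(\varepsilon+\sqrt{6\varepsilon}\,\|\zeta\|)$. For each $i$, apply Lemma 1 with $c_1=e_i/\sigma$, $p_1=\gamma+\gamma^2$, and all other $c_j,p_j$ equal to zero. Condition (2) holds, so $W\sim\mathcal N(e/\sigma,I)$ given $\zeta$.

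Thus $\sigma QW$ is independent of $\hat z$ and has law $\mathcal N(z_*-\hat\mu,\ \Gamma+\sigma^2I)$ on $\mathcal V$. It follows that $\hat z+\sigma QW\sim\mathcal N(z_*,A^{-1})$, as required by (3).

### B.4 Runtime Complexity

We have $\beta^2=O(n\kappa^2)$ and $L=O(\log(n\kappa))$. Lines 2–4 apply $Q$ a total of $O(L)$ times and call $\mathrm{Mult}$ a total of $O(L^2)$ times. Every inner iterate satisfies $\|a_k\|_{L^2}\le2(\|b\|_{L^2}+\sqrt n)\le10\beta$. By Lemma 2, each call has expected cost $\widetilde O(n+n\kappa\operatorname{tr}R)$.

In Line 5, $\mathbb E(\gamma+\gamma^2)=O(n^{-5})$. The $n$ uses of Lemma 1 therefore take $\widetilde O(n)$ operations and make $\widetilde O(n^{-4})$ queries in expectation. In particular, $e$ is computed with probability $\widetilde O(n^{-4})$.

To compute $e$, read all of $R$, form $Q$ with $n$ applications, and propagate means and covariances through the linear recursions. This takes $\widetilde O(n^3)$ operations. Its contribution to each expected cost is therefore $\widetilde O(1)$. ∎

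## Appendix C: Proof of Theorem 2

### C.1 Proof of Lemma 3

The trace bound follows from the other properties. Since $0\preceq R\preceq K$ and $\|R\|\le1$, the ordered eigenvalues satisfy

$$\lambda_j(R)\le\min\{1,\lambda_j(K)\}\le\frac{2\lambda_j(K)}{1+\lambda_j(K)}.$$

For the remaining claims we may assume $\kappa=1$, because $\kappa K$ has effective dimension at most $\kappa d$.

**Step 1: A candidate.** Run Proposition 1 with $\mu=1/8$ and $\delta=n^{-4}/3$. If it exceeds $n^3$ operations, stop it and take $S=[n]$. On the success event of Proposition 1, this can happen only when $n=\widetilde O(1+d)$. Add $\mathcal Z$ to $S$, and compute $B$ and the diagonal of $R$. With probability at least $1-n^{-4}$, we have $\|R\|\le1/8$ and $|S|=\widetilde O(m)$, and this step has the stated cost.

**Step 2: A certificate.** For the analysis, write $R_{ij}=\langle\phi_i,\phi_j\rangle$ with $\phi_i\in\mathbb R^n$. Let $t=\max\{1,\operatorname{tr}R\}$. Replace each $\phi_i$ by $k_i=\max\{1,\lceil nR_{ii}/t\rceil\}$ copies of $\phi_i/\sqrt{k_i}$. There are at most $2n$ copies, each of squared norm at most $t/n$.

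Assign the copies independently and uniformly to $g=\max\{1,\lfloor n/(24t\log n)\rfloor\}$ groups. The Gram matrix of a group consists of rescaled entries of $R$. Test by symmetric elimination whether each of these Gram matrices is $\preceq I/(2g)$. If any test fails, take $S=[n]$, which gives $R=0$.

Let $\Psi_h$ be the sum of the outer products of the copies in group $h$. It has the same norm as the Gram matrix of that group. If all tests pass, then

$$\|R\|=\Big\|\sum_i\phi_i\phi_i^\top\Big\|=\Big\|\sum_h\Psi_h\Big\|\le\frac12.$$

The output is therefore always valid.

**Step 3: The cost.** Suppose that Step 1 succeeds. If $g=1$, the test passes. Otherwise apply Proposition 2 with $\mu=1/(8g)$, $\rho=t/n$ and $x=1/(2g)$. Some test fails with probability at most

$$gn\,e^{-n/(4gt)}\le n^{-4}.$$

Group sizes are binomial with mean $O(t\log n)$, and $t\le1+2d$. In expectation, the tests therefore use $\widetilde O(nt)$ entries of $R$ and $\widetilde O(nt^2)$ further operations. Each entry costs one kernel query and $O(1+|S|)$ operations.

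The exceptional events have total probability at most $2n^{-4}$. On them the cost is $O(n^3)$ and $s\le n$, so they do not affect the expectations. ∎

### C.2 Exactness and Runtime

Condition on any output $B$ of Lemma 3. Let $x\sim\mathcal N(0,\ I+(0\oplus R))$ in $\mathbb R^{s+n}$. Since $ERE=R$, the vector $Y=[\,B\ \ E\,]x$ has covariance

$$BB^\top+E(I+R)E=K+E.$$

Also $Y_{\mathcal T}=Mx$, and $MM^\top=(BB^\top)_{\mathcal T\mathcal T}+I$ is invertible. The condition $Y_{\mathcal T}=y$ says exactly that $x\in x_0+\ker M$, and $x_0\perp\ker M$. When $\mathcal T=\emptyset$, we have $x_0=0$ and no constraint.

Since $K_{\mathcal T\mathcal T}+I=MM^\top+R_{\mathcal T\mathcal T}$ and $\|R\|\le1/2$,

$$MM^\top\preceq K_{\mathcal T\mathcal T}+I\preceq\tfrac32MM^\top.$$

Hence $\|x_0\|^2=y^\top(MM^\top)^{-1}y$ lies in $[\chi,3\chi/2]$. Applied to Line 1, this gives $\kappa\le\hat\kappa\le\sqrt{3/2}\,\kappa$. Applied to Line 2, it gives $\|x_0\|^2\le2(s+n)\hat\kappa^2$. So Theorem 1 applies in dimension $s+n\le2n$, and the output has law (1) for every realization of $B$.

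Given $B$, Line 3 reads $\widetilde O(n+n\kappa d)$ entries of $R$ in expectation. Each costs one kernel query and $O(1+s)$ operations. By the Woodbury identity, the projection $Q=I-M^\top(MM^\top)^{-1}M$ can be applied in $O(n(1+s))$ operations after $O(ns^2)$ preprocessing.

Taking expectations with $\mathbb Es^2=\widetilde O(m^2)$ and adding the cost of Lemma 3 gives $\widetilde O(nm)$ queries and $\widetilde O(nm^2)$ operations. Storing the answers to past queries keeps the number of queries at most $n^2$. ∎

## Appendix D: Proof of Theorem 3

We use kernels $K_{ij}=w_iw_j\mathbf 1\{c_i=c_j\}$, with known weights $w_i$ and cluster indices $c_i\in[k]$. These matrices are PSD. For $i$ in a set $\mathcal H$ of size at least $n/2$, the $c_i$ are independent and uniform. The other indices and the labels $y$ are fixed.

**Claim 3.** *Suppose that for each $i\in\mathcal H$ there is a function $F_i(Y,c)\in[-1,1]$ with two properties:*

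1. *For fixed $Y$ and $(c_j)_{j\ne i}$, its average over $c_i\in[k]$ is zero.*
2. *If $Y$ has the target law given $c$, then $\mathbb EF_i\ge1/24$.*

*Then every sampler with TV error at most $1/100$ for all $c$ makes $\Omega(nk)$ queries in expectation over $c$ and its own randomness.*

*Proof.* Fix $i\in\mathcal H$. Let $\hat Y$ be the output, and let $N_i$ count the off-diagonal queries that involve $i$.

Run the sampler again with the same randomness, but with $i$ placed alone in a new cluster. Call the output $\hat Y'$, setting it to zero if this run does not halt. The second run is independent of $c_i$, so $\mathbb EF_i(\hat Y',c)=0$. On the other hand, $\mathbb EF_i(\hat Y,c)\ge1/24-2/100>1/50$. Hence $\Pr(\hat Y\ne\hat Y')\ge1/100$.

The two runs agree until they query a pair $(i,j)$ with $j\ne i$ and $c_j=c_i$. By independence, the first $\lfloor k/200\rfloor$ off-diagonal queries involving $i$ in the second run contain such a pair with probability at most $1/200$. If they contain none and the outputs differ, then $N_i>k/200$.

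Therefore $\Pr(N_i>k/200)\ge1/200$, and $\mathbb EN_i\ge k/40000$. Each query involves at most two points, so summing over $i\in\mathcal H$ proves the claim. ∎

**Case 1: $\kappa_0^2\le2$.** Take $\mathcal T=\emptyset$, $\mathcal H=[n]$, $k=d_0$ and $w_i=1$. Then $d\le\operatorname{rank}K\le d_0$ and $\kappa=1$.

Fix $i$. For $b\in[k]$, let $a_b$ be the average of $\operatorname{sign}(Y_j)$ over the points $j\ne i$ with $c_j=b$, or zero if there are none. Set

$$F_i=\tfrac12\operatorname{sign}(Y_i)\Big(a_{c_i}-\tfrac1k\sum_ba_b\Big).$$

Property 1 is immediate. Under the target, different clusters are independent. Two coordinates in the same cluster have correlation $1/2$, so their signs have correlation $\frac2\pi\arcsin\frac12=\frac13$. The cluster of $i$ has another member with probability $1-(1-1/k)^{n-1}\ge1/2$, since $2\le k\le n$. Thus

$$\mathbb EF_i\ge\tfrac12\cdot\tfrac13\cdot\big(1-\tfrac1k\big)\cdot\tfrac12\ge\tfrac1{24}.$$

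Claim 3 gives $\Omega(nd_0)$ queries, as required.

**Case 2: $\kappa_0^2>2$.** Put $\chi_0=n(\kappa_0^2-1)>n$. Let $k$ be the largest even integer not exceeding $\min\{d_0\sqrt{\chi_0/n},\,n/2\}$. Then $k\ge\max\{2,d_0/4\}$ and $k=\Omega(\min\{n,\kappa_0d_0\})$.

Take $\mathcal T=[k]$ and $\mathcal H=[n]\setminus[k]$. For $b\in\mathcal T$ and $i\in\mathcal H$, set

$$c_b=b,\qquad w_b=\alpha:=\sqrt{\frac{d_0}{2k}},\qquad y_b=(-1)^b\sqrt{\frac{(1+\alpha^2)\chi_0}{k}},\qquad w_i=\sqrt{\frac{d_0}{2n}}.$$

Then $\alpha^2\le2$, $d\le\operatorname{tr}K\le d_0$, and $\chi=\chi_0$, so $\kappa=\kappa_0$.

Under the target, $Y_i$ has variance at most $1+w_i^2\le3/2$ and mean $\alpha w_iy_{c_i}/(1+\alpha^2)$. The square of this mean is

$$\frac{d_0^2\chi_0}{4k^2n(1+\alpha^2)}\ge\frac1{12}.$$

Let $F_i=(-1)^{c_i}\operatorname{sign}(Y_i)$. Property 1 holds because $k$ is even. With $\Phi$ the standard normal distribution function,

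$$\mathbb EF_i\ge2\Phi(1/\sqrt{18})-1>\tfrac1{24}.$$

Claim 3 gives $\Omega(nk)$ queries.

In both cases the bound holds on average over $c$, and hence for some fixed $c$. ∎
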